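# Draft–Verify Decoding with Memory: Stochastic Orders, Causal Brownian Couplings, and the Least Variance of Rejections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the law of the rejection count $N$ over all exact single-draft verifiers, including those that read ahead in a draft and remember earlier rounds. There are three results. First, on every instance, block verification is minimal in the increasing order up to a square-root shift and a Gaussian error term, and no verifier can avoid either loss (Theorem 3.2, Proposition 3.3, Theorem 5.1). Second, for generic finite-context models and horizon $T\to\infty$, we determine the optimum for increasing costs at the scale $\sqrt T$. The attainable limits of $(N-rT)/\sqrt T$ are, up to stochastic domination, exactly the laws of $\sigma_qB_1-\sigma_pB'_1$ for causally coupled Brownian motions, with explicit constants $r,\sigma_q,\sigma_p$ (Theorem 4.1). Third, one sequence of verifiers is asymptotically optimal for all increasing convex costs, and its variance is $(\sigma_q-\sigma_p)^2T+o(T)$ (Theorem 5.1). Unless $\sigma_q=0$, it strictly improves on speculative decoding and on block verification within their respective classes, at the same rejection rate. For context-free drafts with temperature tending to one, it divides the variance of block verification by $9+6\sqrt2\approx17.5$ (Proposition 5.2).

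## 1 Introduction

Speculative decoding (SD) samples exactly from a target model $q$ by correcting drafts from a cheaper model $p$ [2, 3]. Each rejection triggers another target call, so the law of the rejection count governs latency. SD minimizes the mean count among token-level rules [4]. Block verification (BV) does better by reading the entire draft. It is optimal in expected progress among rules after which decoding can restart from the committed prefix alone [5, 6].

The main theorem of [1] goes beyond the mean. It asserts that SD minimizes $\mathbb E\varphi(N)$ for every nondecreasing $\varphi$ among exact token-level rules, and hence minimizes the variance at equal mean. Its dynamic program requires the next token to have law $q$ given both the prefix and the current rejection count. The theorem is valid under that restriction. Exactness, however, constrains the law given the prefix only, and without the restriction the assertion fails already for two tokens (Proposition 3.3). We take up the unrestricted problem, both with and without lookahead.

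**Contributions.** We prove (i) a *horizon-free extension* of increasing-order optimality to all exact verifiers, with a shift of optimal order (Theorem 3.2); (ii) a *characterization of the second-order optimum* for increasing costs, by a converse and a matching exact construction (Theorem 4.1); and (iii) a *closed-form optimum for convex costs*, which beats both SD and BV (Theorem 5.1, Proposition 5.2). Part (i) holds for arbitrary models. Parts (ii) and (iii) are asymptotic and assume finite context.

**Notation.** The alphabet is finite and $T$ is the horizon. We write $p(u\mid x)$ and $q(u\mid x)$ for the probabilities of a word $u$ after a prefix $x$. The increasing order is $\le_{\rm st}$, the standard normal distribution function is $\Phi$, and convergence in law is $\Rightarrow$.

## 2 Preliminaries: verifiers, cells, and maximal agreement

A *token-level verifier* receives a fresh proposal $Y_n\sim p(\cdot\mid X_{1:n-1})$ at each position and then commits $X_n$. Its rejection count is $N=\sum_n\mathbf 1\{X_n\ne Y_n\}$. We regard each position as a round with a one-token draft.

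A *lookahead verifier* at a committed prefix $x$ receives a fresh draft from $p(\cdot\mid x)$ reaching the horizon. It either commits the whole draft, or commits a proper prefix of it followed by one token of its choice. The latter action is a rejection, and $N$ counts these.

Decisions may depend on $p$, $q$, everything seen so far, and private randomness. Committed tokens are final. A verifier is *exact* if its output $X=X_{1:T}$ has law $q$. The two classes of exact verifiers are $\mathcal A_{\rm tok}\subset\mathcal A_{\rm look}$. A scheme with shorter drafts belongs to $\mathcal A_{\rm look}$ if the last token of each round is counted as a rejection. Our lower bounds therefore apply to its number of target calls.

**Cells.** A *rise* at $x$ is a word $u$ with $q(u\mid x)>p(u\mid x)$ such that no proper prefix of $u$ has this property. The first *cell* of a continuation of $x$ depends on the class under study:

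- For $\mathcal A_{\rm tok}$, it is the first token.
- For $\mathcal A_{\rm look}$, it is the prefix that is a rise, or the whole continuation if there is none.

Iterating parses any continuation into cells. A cell that is not a rise is a *miss*, and $\chi$ is the indicator of a miss. Let $p_x,q_x$ be the laws of the first cell under the two models, and set $\alpha(x)=p_x\{\chi=1\}$.

A *node* is a nonempty finite prefix of a cell. For a law $P$ on cells, $P(u)$ is the probability of starting with the node $u$. Thus $p_x(u)=p(u\mid x)$ and $q_x(u)=q(u\mid x)$. A node that is not a rise satisfies $q_x(u)\le p_x(u)$.

**Decoding by cells.** Any two laws $P,Q$ on cells have a *maximal-agreement coupling* $(Y,e)$, meaning that
$$\mathbb P\{Y\text{ and }e\text{ both start with }u\}=\min\{P(u),Q(u)\}\quad\text{for every node }u. \tag{1}$$
This is [7, Theorem 1.2], applied after padding finite cells with a dummy symbol. The construction there is explicit and measurable in $(P,Q)$.

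A verifier that has read a draft cell $Y$ can output any finite cell $e$. It keeps their common prefix and emits each remaining token of $e$ by a rejection. The cost $c(Y,e)$ is the number of nonempty prefixes of $e$ that are not prefixes of $Y$. If $e=Y$, it goes on reading the same draft. In either case, the next draft cell has law $p_{xe}$ given everything read so far.

The *baseline* applies (1) to $(p_x,q_x)$ at every cell, so it is exact. By (1), a drafted rise is always kept, and every prefix of $e$ that is not a rise is a prefix of $Y$. Hence
$$c(Y,e)=\chi(Y)-\chi(e). \tag{2}$$
Given the output, the baseline rejects at the end of each rise $e$, independently, with probability $1-p(e\mid x)/q(e\mid x)$.

In $\mathcal A_{\rm tok}$ the baseline is SD. In $\mathcal A_{\rm look}$, given $X$, it has no rejection among the first $t$ tokens with probability $\min_{0\le k\le t}p(X_{1:k})/q(X_{1:k})$. This is the acceptance law of block verification with full-length drafts [5, 6], so we call this baseline BV.

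## 3 Increasing order on arbitrary models

### 3.1 A pathwise count of rejections

Parse every draft of a run into cells, including its discarded part, and call these cells *trials*. Reveal the private randomness first and then the trials in order. The prefix $x_i$ at which trial $i$ starts is known before that trial is revealed. Its miss indicator $\chi_i$ has conditional mean $\alpha_i=\alpha(x_i)$. Set
$$M=\sum_i\chi_i,\qquad W=\sum_i(\alpha_i-\chi_i).$$
Then $W$ is the final value of a martingale with conditional variances $\alpha_i(1-\alpha_i)$.

Parse the output as well. Let $m(X)$ be its number of misses, and let $\Lambda(X)\le T$ be the sum of $\alpha(x)$ over the prefixes $x$ at which its cells start.

**Lemma 3.1 (Trial accounting).** *For every exact verifier, each cell start $x$ of $X$ is the start of a trial in the round that commits token $|x|+1$. Call all other trials surplus, and let $S$ be the sum of their $\alpha_i$. Then*
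$$N\ge M-m(X)=\Lambda(X)-m(X)+S-W, \tag{3}$$
$$\mathbb E\big[z^M e^{(1-z)(\Lambda(X)+S)}\big]\le1\qquad(z>0). \tag{4}$$
*The baseline has $S=0$ and equality in (3).*

*Proof.* In $\mathcal A_{\rm tok}$ there is one trial per position, and $\mathbf 1\{X_n\ne Y_n\}\ge\chi(Y_n)-\chi(X_n)$. This gives (3).

In $\mathcal A_{\rm look}$, put $\rho_i=p(X_i\mid X_{1:i-1})/q(X_i\mid X_{1:i-1})$, which is almost surely finite. Parse $X$ starting after position $a$. We claim that a rise ends at $t>a$ if and only if
$$\prod_{j<i\le t}\rho_i<1\quad\text{for all }a\le j<t. \tag{5}$$
A rise has product below one, while its proper prefixes have product at least one. So all its nonempty suffixes have product below one, and the same holds for a concatenation of rises. Conversely, applying (5) to the last cell start before $t$ shows that this cell is a rise ending at $t$.

Condition (5) for $a=0$ implies it for every $a<t$. Let $x$ be a cell start of $X$. The round committing token $|x|+1$ begins at some $a\le|x|$, and its draft agrees with $X$ through position $|x|$. Hence one of its trials starts at $x$. It follows that $\sum_i\alpha_i=\Lambda(X)+S$.

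Each draft contains at most one miss, and there are $N$ or $N+1$ drafts. If there are $N+1$, the last is accepted in full. If that draft contains a miss, then (5) at $t=T$ shows that $X$ ends in a miss. Thus $M\le N+m(X)$, which is (3).

Inequality (4) follows by iterating $\mathbb E[z^{\chi_i}\mid\text{past}]=1+(z-1)\alpha_i\le e^{(z-1)\alpha_i}$. Finally, the baseline turns every trial into one output cell, so the last claim follows from (2). ∎

The bound (3) has a term fixed by the output and a martingale term produced by the drafts. Since $\mathbb EW=0$, the dependence between them has no effect on the mean. It does affect the law of $N$, and Section 4 shows how far a verifier can control it.

### 3.2 Near-minimality of block verification

**Theorem 3.2 (Increasing-order optimality against all verifiers).** *For all $p,q,T$, every $A\in\mathcal A_{\rm look}$, every integer $k\ge1$ and every $a>0$,*
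$$\mathbb P\big\{N_{\rm BV}\ge(\sqrt k+2a)^2\big\}\le\mathbb P\{N_A\ge k\}+2e^{-a^2}.$$

*Proof.* Put $\lambda=(\sqrt k+a)^2$ and $k'=(\sqrt k+2a)^2$. For $b>0$ and $z=\sqrt{b/\lambda}$, the inequality $\log z\ge1-1/z$ gives
$$b\log z+(1-z)\lambda\ge(\sqrt b-\sqrt\lambda)^2.$$
Since $m(X)\le1$, the event $N_A<k$ implies $M\le k$. Markov's inequality in (4), with $b=k$, gives
$$\mathbb P\{N_A<k,\ \Lambda(X)>\lambda\}\le e^{-a^2}.$$
For BV we have $S=0$ and $M\ge N_{\rm BV}$. Taking $b=k'$ gives
$$\mathbb P\{N_{\rm BV}\ge k',\ \Lambda(X)\le\lambda\}\le e^{-a^2}.$$
Both outputs have law $q$. Therefore
$$\mathbb P\{N_{\rm BV}\ge k'\}\le q\{\Lambda>\lambda\}+e^{-a^2}\le\mathbb P\{N_A\ge k\}+2e^{-a^2}.\qquad∎$$

Theorem 3.2 depends on neither the horizon nor the alphabet. Theorem 5.1(c) will show that a shift of order $\sqrt k$ is unavoidable. Part (b) of the next result shows that no shift can replace the additive error.

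### 3.3 Exact minimality is impossible

**Proposition 3.3 (Two obstructions).**

*(a) There is an instance with $T=2$ on which $\mathcal A_{\rm tok}$ has no $\le_{\rm st}$-least element, and some member has the mean of SD with a smaller variance.*

*(b) For every nondecreasing $\psi:\mathbb N\to\mathbb N$ there is an instance on which no $A^*\in\mathcal A_{\rm look}$ satisfies $N_{A^*}\le_{\rm st}\psi(N_A)$ for all $A\in\mathcal A_{\rm look}$.*

*Proof.* (a) Take independent bits with $p(1)=1/4$ and $q(1)=1/2$. Under SD, $N\sim{\rm Bin}(2,1/4)$, with mean $1/2$ and variance $3/8$.

Modify the second step when $X_1=1$. If the first proposal was rejected, keep $Y_2$. Otherwise, keep $Y_2=1$ and change $Y_2=0$ to $1$ with probability $2/3$. The two cases are equally likely given $X_1=1$, so
$$\mathbb P\{X_2=1\mid X_1=1\}=\tfrac12\cdot\tfrac14+\tfrac12\cdot\tfrac34=\tfrac12.$$
This rule is exact and has $N\in\{0,1\}$, with mean $1/2$ and variance $1/4$.

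A least element would have $N\le1$ and, by comparison with SD, $\mathbb P\{N\ge1\}\le7/16$. This is impossible, since each position is rejected with probability at least $1/4$.

(b) Take $k$ large, $n>\psi(k+1)$ and $T=k+1+n$. Both models begin with $k$ zeros. At position $k+1$, the draft model emits $1$ with probability $1/k$. After a $0$ there, both models emit only zeros. After a $1$ there, $q$ emits only ones, while $p$ emits $0$ with probability $1/(nk)$ at each step. For $h=0^k1^{n+1}$, set $q(h)=1-(1-p(h))^{k+1}$. This tends to $1-1/e$ as $k\to\infty$.

One exact verifier tries up to $k+1$ times to draft the completion of $h$, committing a single $0$ after each failure. It has $N\le k+1$. SD has $\mathbb P\{N>1\}\le1/k$. So $A^*$ would satisfy
$$N_{A^*}<n\ \text{ almost surely},\qquad \mathbb P\{N_{A^*}>\psi(1)\}\le1/k.$$
It cannot emit the first $1$ by a rejection, because the next $n$ drafts might all begin with $0$ and force $n$ more rejections. It must take that token from a draft, and each draft offers it with probability $1/k$. Hence $q(h)\le(\psi(1)+2)/k$, which is false for large $k$. ∎

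Part (a) shows that the restriction in [1, Theorem 3.1] is essential. Without it, the best verifier depends on the cost.

## 4 The second-order optimum for increasing costs

### 4.1 Constants and limit laws

Fix one of the two classes, call it $\mathcal A$, and use its cells. In Sections 4 and 5 we assume the following.

**(F)** The next-token laws are strictly positive and depend only on the *context*, namely the last $d\ge0$ tokens. A fixed prompt supplies the first context. Moreover, $p(u\mid s)\ne q(u\mid s)$ for every context $s$ and nonempty word $u$.

The last condition excludes a Lebesgue-null set of models. For $\mathcal A_{\rm tok}$ it is needed only for single tokens.

Let $p_s,q_s$ be the cell laws for *infinite* continuations of $s$, and put $\bar\alpha(s)=p_s\{\chi=1\}$. With $\beta=\max_s\sum_v\sqrt{p(v\mid s)q(v\mid s)}<1$, we have $\sum_{|u|=j}\min\{p(u\mid s),q(u\mid s)\}\le\beta^j$. Consequently, for a prefix $x$ with context $s$,
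$$q_s\{|e|>j\}\le\beta^j,\qquad 0\le\alpha(x)-\bar\alpha(s)\le\frac{\beta^{T-|x|}}{1-\beta}. \tag{6}$$
Also $0<\bar\alpha(s)<1$. The upper bound holds because some single token is a rise. The lower bound is clear for token cells. For lookahead cells, a $q$-cell is almost surely a rise, so $\bar\alpha(s)=\sum_{u\text{ rise}}(q_s(u)-p_s(u))>0$.

Under $q$, the contexts at successive cell starts form a finite Markov chain with one recurrent class. For token cells this follows from positivity. For lookahead cells, append the same $d$ tokens to any two contexts, followed by many tokens that each have $q>p$. By (5), the resulting word is a concatenation of rises from either start, and it leads to a common context.

Let $\mu$ be the stationary law, and draw $s\sim\mu$ and $e\sim q_s$. Define
$$\ell=\mathbb E|e|,\qquad r=\mathbb E[\bar\alpha(s)-\chi(e)]/\ell.$$
Write $se$ for the context after $e$. Solving the Poisson equation of the chain gives a function $g$ such that
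$$f(s,e)=\bar\alpha(s)-\chi(e)-r|e|+g(se)-g(s)$$
has mean zero under every $q_s$. Likewise, $w(s,Y)=\bar\alpha(s)-\chi(Y)$ has mean zero under every $p_s$. Set
$$\sigma_q^2=\frac{\mathbb Ef(s,e)^2}{\ell},\qquad \sigma_p^2=\frac{\mathbb E[\bar\alpha(s)(1-\bar\alpha(s))]}{\ell}>0,\qquad Z_T=\frac{N-rT}{\sqrt T}.$$

A pair $(B,B')$ of processes on $[0,1]$ is a *causal pair* if $B$ has the law of standard Brownian motion and $B'$ is a standard Brownian motion in the filtration generated by both. The process $B$ need not be a martingale in that filtration.

**Theorem 4.1 (Attainable fluctuations of the rejection count).** *Assume (F).*

*(i) For any verifiers $A_T\in\mathcal A$, the variables $Z_T$ are tight in $(-\infty,\infty]$. Every subsequential limit stochastically dominates $\sigma_qB_1-\sigma_pB'_1$ for some causal pair.*

*(ii) For every causal pair there are $A_T\in\mathcal A$ such that $Z_T\Rightarrow\sigma_qB_1-\sigma_pB'_1$, with convergence of second moments.*

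*Consequently, for every continuous nondecreasing $\varphi$ that is bounded below and grows at most quadratically,*
$$\lim_{T\to\infty}\ \inf_{A\in\mathcal A}\mathbb E\,\varphi\Big(\frac{N_A-rT}{\sqrt T}\Big)=\inf_{(B,B')\text{ causal}}\mathbb E\,\varphi(\sigma_qB_1-\sigma_pB'_1). \tag{7}$$

The lower bound in (7) follows from (i) and Fatou's lemma. The upper bound follows from (ii) and uniform integrability.

We use the martingale invariance principle in the following form [14]. Suppose a martingale difference array satisfies the conditional Lindeberg condition. Suppose also that its conditional variances, summed up to stopping times $\nu_T(t)$ that are nondecreasing in $t$, tend in probability to $\sigma^2t$ for each $t$. Then its partial sums up to $\nu_T(t)$ converge as processes to $\sigma$ times a Brownian motion.

### 4.2 The converse

*Proof of Theorem 4.1(i).*

**Step 1 (Output noise).** Extend $X$ to an infinite sample of $q$, with cells $e_k$ starting in contexts $s_k$. Let $F_T(t)$ be $T^{-1/2}\sum f(s_k,e_k)$, summed over the cells ending by position $tT$. This is a function of $X_{1:\lfloor tT\rfloor}$.

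By (6), the longest of the first $T$ cells has length $O(\log T)$ in $L^2$. The ergodic theorem and the invariance principle give $F_T\Rightarrow\sigma_qB$. Telescoping $g$ and using (3) and (6),
$$Z_T\ge F_T(1)+\frac{S-W}{\sqrt T}-o_{\mathbb P}(1). \tag{8}$$
Let $V(n)$ be the sum of $\alpha(x)(1-\alpha(x))$ over the cell starts of $X$ with $|x|<n$. The ergodic theorem and (6) also give
$$\max_{n\le T}|V(n)-\sigma_p^2n|=o_{\mathbb P}(T). \tag{9}$$

**Step 2 (Large surplus).** Apply (4) with $z=e^{-1/\sqrt T}$. Using $1-e^{-y}\ge y-y^2/2$ and $\Lambda\le T$, we obtain
$$\mathbb P\Big\{\frac W{\sqrt T}\ge a+\frac{T+S}{2T}\Big\}\le e^{-a}.$$
With (8), this yields $Z_T\ge S/(2\sqrt T)-O_{\mathbb P}(1)$. So $Z_T$ is tight from below, and
$$\mathbb P\{S>T^{2/3},\ Z_T\le b\}\to0\quad\text{for every fixed }b. \tag{10}$$

**Step 3 (Draft noise).** Let $\iota$ be the last trial of the first round after which the accumulated surplus exceeds $T^{2/3}$. If there is no such round, let $\iota$ be the last trial of the run. The surplus of a round is known when the round ends, so $\iota$ is a stopping time.

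Follow the trial martingale through time $\iota$. At that time reveal the entire remaining run, and afterwards continue the martingale with independent fair steps $\pm1/2$. Let $\nu(t)$ be the first index at which its conditional variances sum to at least $\sigma_p^2tT$. Let $W_T(t)$ be its value at $\nu(t)$, divided by $\sqrt T$.

The invariance principle gives $W_T\Rightarrow\sigma_pB'$ on $[0,2]$, and $W_T(t)$ is bounded in $L^2$. On $\{S\le T^{2/3}\}$, the time $\iota$ is the last trial, and the variances up to $\iota$ sum to $V(T)+O(T^{2/3})$. By (9) and continuity of the limit, $W/\sqrt T=W_T(1)+o_{\mathbb P}(1)$ on this event.

Pass to a subsequence along which $(Z_T,F_T,W_T)\Rightarrow(\zeta,\sigma_qB,\sigma_pB')$. If $\sigma_q=0$, take $B$ independent of the rest. By (8) and (10), $\zeta\ge\sigma_qB_1-\sigma_pB'_1$ almost surely.

**Step 4 (Causality).** Fix $t'<t<t''\le1$. We claim that $X_{1:\lfloor t'T\rfloor}$ has been revealed by time $\nu(t)$, with probability tending to one.

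This is automatic if $\nu(t)\ge\iota$. Otherwise, let $n$ be the length committed before the round containing trial $\nu(t)$. Then
$$\sigma_p^2tT\le V(n)+T^{2/3}+(\text{number of trials in that round}).$$
Each trial is a miss with conditional probability at least $\min_s\bar\alpha(s)>0$, and a miss ends its draft. There are at most $T$ rounds, so the last term is $O_{\mathbb P}(\log T)$. By (9), $n\ge t'T$ except with vanishing probability. This proves the claim.

Let $H$ be a bounded continuous function of the paths $(F_T,W_T)$ on $[0,t']$. Outside an event of vanishing probability, $H$ equals a bounded variable known at time $\nu(t)$. Optional stopping and the $L^2$ bound give
$$\mathbb E\big[(W_T(t'')-W_T(t))H\big]\to0.$$
Pass to the limit and let $t\downarrow t'$. This shows that $B'$ is a martingale in the joint filtration. Its quadratic variation at time $t$ is $t$, so Lévy's characterization shows that the pair is causal. ∎

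### 4.3 The construction

The verifier works in epochs. In each epoch it records its luck with the drafts, while keeping that record independent of the output. It then uses the record to steer later output. The independence preserves exactness, and the steering costs only $o(\sqrt T)$ extra rejections.

*Proof of Theorem 4.1(ii).* We construct a decoder for an infinite output and stop it at position $T$. Drafts are extended past the horizon with private randomness.

**Step 1 (The price of a small perturbation).** Define the excess over (2) by
$$\Delta=c(Y,e)-\chi(Y)+\chi(e).$$
It vanishes if $Y=e$, and $c(Y,e)\ge1$ otherwise. Hence $0\le\Delta\le|e|+1$.

**Lemma 4.2 (No first-order excess).** *There are constants $\lambda_0>0$, $C_K$ and $\varepsilon_K\to0$ with the following property. Let $|dP/dp_s-1|\le\theta\le1/2$ and $D={\rm KL}(Q\|q_s)<\infty$. Under the coupling (1), for all integers $K\ge1$ and all $0<\lambda\le\lambda_0$,*
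$$\mathbb E\Delta\le\omega(D):=C_K(D+\theta^2)+D/\lambda+\varepsilon_K(\lambda+\theta).$$

*Proof of the lemma.* By (1), $\mathbb Ec=\sum_u(Q(u)-P(u))_+$. Also $\mathbb E[\chi(Y)-\chi(e)]=\sum_{u\text{ rise}}(Q(u)-P(u))$. Subtracting,
$$\mathbb E\Delta=\sum_{u\text{ not a rise}}(Q(u)-P(u))_++\sum_{u\text{ rise}}(P(u)-Q(u))_+. \tag{11}$$
By (F), the finitely many nodes with $|u|\le K$ satisfy $|p_s(u)-q_s(u)|\ge\gamma_K>0$. By Pinsker's inequality, each contributes at most
$$(\sqrt{D/2}+\theta-\gamma_K)_+\le(\sqrt{D/2}+\theta)^2/\gamma_K.$$
This gives the first term of $\omega$.

At a non-rise, $P(u)\ge(1-\theta)q_s(u)$. At a rise, $P(u)\le(1+\theta)q_s(u)$. So every term of (11) is at most $|Q(u)-q_s(u)|+\theta q_s(u)$. The nodes with $|u|>K$ therefore contribute at most
$$\mathbb E_Q\psi-\mathbb E_{q_s}\psi+\theta\,\mathbb E_{q_s}|\psi|,\qquad \psi(e)=(|e|-K)_+\operatorname{sign}(Q(e)-q_s(e)).$$
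Put $\bar\psi=\psi-\mathbb E_{q_s}\psi$ and $\lambda_0=\frac12\log(1/\beta)$. The variational formula for relative entropy and the inequality $e^y\le1+y+y^2e^{|y|}$ give
$$\mathbb E_Q\bar\psi\le\frac D\lambda+\frac1\lambda\log\mathbb E_{q_s}e^{\lambda\bar\psi}\le\frac D\lambda+\lambda\,\mathbb E_{q_s}\big[\bar\psi^2e^{\lambda_0|\bar\psi|}\big].$$
By (6), the last expectation and $\mathbb E_{q_s}|\psi|$ tend to zero as $K\to\infty$, uniformly in $s$ and in the signs. ∎

**Step 2 (One epoch).** Fix $\delta\in(0,1)$ with $1/\delta$ an integer, and let $n$ be large. An epoch receives a real *instruction* $\xi$, outputs $n$ cells $e_1,\dots,e_n$, and returns a real *report* $\eta$. Write $s_k$ for the context at the start of $e_k$.

Under $q$, let $F=\sum_{k\le n}f(s_k,e_k)$ have distribution function $\Psi$. Let $U$ be its randomized rank, so that $U$ is uniform and $F=\Psi^{-1}(U)$. Divide $[0,1]$ into bins of length $\delta$ and set
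$$\kappa(u,u')=\delta+(1-\delta)\delta^{-1}\mathbf 1\{u,u'\text{ lie in the same bin}\}.$$
Let $Q^\xi$ be the law of $n$ cells with density $\mathbb E_q[\kappa(U,\Phi(\xi))\mid e_{1:n}]$ relative to $q$. This density lies in $[\delta,1/\delta]$. Averaging $Q^\xi$ over a standard normal $\xi$ gives $q$. Let $Q_k$ be the conditional law of $e_k$ given $e_{1:k-1}$ under $Q^\xi$.

Let $\mathcal H_k$ be generated by everything read or sampled before the epoch, together with $\xi$ and $e_{1:k}$. Draw an independent $R_0$ with density proportional to $e^{-|y|/(\delta\sqrt n)}$. For $k=1,\dots,n$:

1. Read a draft cell $Y_k\sim p_{s_k}$, and set $R_k=R_{k-1}+w(s_k,Y_k)$.
2. Let $P_k$ be the conditional law of $Y_k$ given $\mathcal H_{k-1}$ and $R_k$.
3. Draw $e_k$ from the maximal-agreement coupling of $(P_k,Q_k)$, conditionally on $Y_k$, and output it.

Given $\mathcal H_{k-1}$ and $R_k$, the cell $e_k$ has law $Q_k$, which does not depend on $R_k$. Thus $e_k$ and $R_k$ are independent given $\mathcal H_{k-1}$. By induction, the law $\pi_k$ of $R_k$ given $\mathcal H_k$ is the convolution of the law of $R_0$ with the laws of $w(s_i,Y)$, $Y\sim p_{s_i}$, for $i\le k$.

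Return $\eta=\Phi^{-1}(\pi_n(-\infty,R_n])$. Since $\pi_n$ is continuous,
$$\text{given }\mathcal H_0,\quad e_{1:n}\sim Q^\xi\ \text{ and }\ \eta\sim\mathcal N(0,1)\ \text{ are independent.} \tag{12}$$

The logarithm of the density of $R_0$ is $1/(\delta\sqrt n)$-Lipschitz, and convolution preserves this property. By Bayes' rule, $dP_k/dp_{s_k}(y)$ is proportional to the density of $\pi_{k-1}$ at $R_k-w(s_k,y)$. The two values of $w(s_k,\cdot)$ differ by one. Hence
$$|dP_k/dp_{s_k}-1|\le\theta:=e^{1/(\delta\sqrt n)}-1. \tag{13}$$

**Step 3 (Accuracy of instruction and report).** Suppose $\xi$ is standard normal and independent of the earlier output. We claim that, for some $\varepsilon(\delta)$ tending to zero with $\delta$,
$$\limsup_{n\to\infty}\Big(\Big\|\frac F{\sqrt{n\ell}}-\sigma_q\xi\Big\|_2+\Big\|\frac{R_n-R_0}{\sqrt{n\ell}}-\sigma_p\eta\Big\|_2\Big)\le\varepsilon(\delta). \tag{14}$$

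Given $s_1$, the pair $(F,\xi)$ has the law of $(\Psi^{-1}(U),\Phi^{-1}(U'))$, where $(U,U')$ has density $\kappa$. The central limit theorem for $F$ holds with convergence of second moments. So $\Psi^{-1}(U)/\sqrt{n\ell}\to\sigma_q\Phi^{-1}(U)$ in $L^2$. Both $U$ and $U'$ are uniform, and $|U-U'|\le\delta$ with probability at least $1-\delta$. Therefore $\|\Phi^{-1}(U)-\Phi^{-1}(U')\|_2\to0$ as $\delta\to0$. This handles the first term.

Given $\mathcal H_n$, the variables $R_n$ and $\eta$ are coupled by quantiles. The conditional $L^2$ distance between $R_n/\sqrt{n\ell}$ and $\sigma_p\eta$ is thus the quadratic Wasserstein distance between their conditional laws. The cells have law $q$, so
$$\frac1{n\ell}\sum_{k\le n}\bar\alpha(s_k)(1-\bar\alpha(s_k))\to\sigma_p^2\quad\text{in probability}.$$
Apply the central limit theorem to the bounded factors of the convolution $\pi_n$. The distance is uniformly bounded, and is at most $\|R_0\|_2/\sqrt{n\ell}+o_{\mathbb P}(1)$. Since $\|R_0\|_2=\delta\sqrt{2n}$, claim (14) follows.

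**Step 4 (Negligible excess).** Under the same hypothesis, we show that for fixed $\delta$,
$$\Big\|\sum_{k\le n}\Delta_k\Big\|_2=o(\sqrt n). \tag{15}$$

Let $D_k={\rm KL}(Q_k\|q_{s_k})$ and $b=2\log(1/\delta)$. The chain rule and the bounds on the density of $Q^\xi$ give $\mathbb E[\sum_{i\ge k}D_i\mid\mathcal H_{k-1}]\le b$. Hence
$$\mathbb E\Big(\sum_kD_k\Big)^2\le2\sum_k\mathbb E\Big[D_k\sum_{i\ge k}D_i\Big]\le2b^2.$$

Now condition on everything read or sampled before $Y_k$, including $R_{k-1}$. There are two possible laws $P_k$, one for each value of $\chi(Y_k)$. Each is at least $p_{s_k}/2$ by (13). Since $\Delta_k\ge0$, Lemma 4.2 bounds its conditional mean $\bar\Delta_k$ by $4\omega(D_k)$. Taking $\lambda=a/\sqrt n$,
$$\limsup_n\frac1{\sqrt n}\Big\|\sum_k\bar\Delta_k\Big\|_2\le4\Big(\frac{\sqrt2\,b}a+\varepsilon_K\big(a+\delta^{-1}\big)\Big).$$
Letting $K\to\infty$ and then $a\to\infty$ shows that the left side is zero.

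The martingale $\sum_k(\Delta_k-\bar\Delta_k)$ has second moment at most
$$\sum_k\mathbb E\Delta_k^2\le n^{1/4}\sum_k\mathbb E\Delta_k+\sum_k\mathbb E\big[(|e_k|+1)^2;\ |e_k|+1>n^{1/4}\big]=o(n),$$
where we used (6). This proves (15).

**Step 5 (Joining the epochs exactly).** Fix a causal pair and an integer $J$. Run $J$ epochs of $n=\lfloor T/(J\ell)\rfloor$ cells. Afterwards, couple $p_s$ and $q_s$ by (1), which gives $\Delta=0$.

Let $G_j$ and $G'_j$ be the increments of $\sqrt JB$ and $\sqrt JB'$ over $[(j-1)/J,j/J]$. Draw the first instruction $\xi_1$ from $\mathcal N(0,1)$. After epoch $j<J$, draw $\xi_{j+1}$ from the conditional law of $G_j$ given
$$G_{1:j-1}=\xi_{2:j},\qquad G'_{1:j}=\eta_{1:j}.$$
Causality makes $G'_j$ independent of $(G_{1:j-1},G'_{1:j-1})$. By (12), $\eta_j$ has the corresponding independence. By induction, $(\xi_{2:J},\eta_{1:J})$ has the law of $(G_{1:J-1},G'_{1:J})$ and is independent of $\xi_1$. In particular, $\xi_1,\dots,\xi_J$ are independent standard normals.

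By (12), the joint law of the instructions, outputs and reports factors as
$$\prod_{j=1}^J\mathbb P(d\xi_j\mid\xi_{<j},\eta_{<j})\ Q^{\xi_j}(de^{(j)}\mid e^{(<j)})\ \Phi(d\eta_j),$$
where $e^{(j)}$ is the output of epoch $j$. Integrating out the reports leaves $\prod_j\Phi(d\xi_j)\,Q^{\xi_j}(de^{(j)}\mid e^{(<j)})$. So each instruction is independent of the earlier output, as Steps 3 and 4 require. Integrating out the instructions shows that the output has law exactly $q$.

**Step 6 (Counting rejections).** Number all cells consecutively. By the definitions,
$$c(Y_k,e_k)=r|e_k|+f(s_k,e_k)-w(s_k,Y_k)+\Delta_k+g(s_k)-g(s_{k+1}). \tag{16}$$
Let $I\le T$ be the index of the cell containing token $T$. Summing (16),
$$N-rT=\sum_{k\le I}\big(f(s_k,e_k)-w(s_k,Y_k)+\Delta_k\big)+O(|e_I|),$$
and $\||e_I|\|_2=O(\log T)$.

The $f$-sum is a martingale in the filtration of the output cells. The $w$-sum is a martingale in the filtration of everything read or sampled. Both have bounded conditional variances, and $I$ is a stopping time for both. The ergodic theorem gives $\mathbb E|I-nJ|=o(T)$. Replacing $I$ by $nJ$ therefore changes each sum by $o(\sqrt T)$ in $L^2$. With (14) and (15),
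$$\limsup_{T\to\infty}\Big\|Z_T-\frac1{\sqrt J}\sum_{j\le J}(\sigma_q\xi_j-\sigma_p\eta_j)\Big\|_2\le\sqrt J\,\varepsilon(\delta).$$
The normalized sum has the law of $\sigma_q(B_{1-1/J}+\xi_1/\sqrt J)-\sigma_pB'_1$. This variable is within $\sigma_q\sqrt{2/J}$ of $\sigma_qB_1-\sigma_pB'_1$ in $L^2$.

Choose $J$ large, then $\delta$ small, then $T$ large. A diagonal sequence converges in quadratic Wasserstein distance, which proves (ii). ∎

Theorem 4.1 says that exactness and causality are the only constraints at this scale. Exactness fixes the law of the output noise, and causality prevents the output from anticipating the draft noise. Every remaining dependence between the two is attainable.

## 5 Convex costs: the least variance and temperature scaling

### 5.1 One optimum for all increasing convex costs

**Theorem 5.1 (Increasing-convex optimum).** *Assume (F), and put $\sigma_*=|\sigma_q-\sigma_p|$.*

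*(a) There are verifiers in $\mathcal A$ with $Z_T\Rightarrow\mathcal N(0,\sigma_*^2)$ and*
$$\mathbb EN=rT+o(\sqrt T),\qquad \operatorname{Var}N=\sigma_*^2T+o(T).$$
*They attain (7) simultaneously for all convex $\varphi$ allowed there. Every sequence in $\mathcal A$ with mean $rT+o(\sqrt T)$ has $\liminf\operatorname{Var}N/T\ge\sigma_*^2$.*

*(b) The baseline has mean $rT+o(\sqrt T)$, variance $\sigma_0^2T+o(T)$ and a normal limit. If $\sigma_q>0$, then $\sigma_*<\sigma_0<\sigma_q+\sigma_p$.*

*(c) If $\sigma_q>0$, there is $\epsilon>0$ such that, for all large $T$ and every $A^*\in\mathcal A$, some $A\in\mathcal A$ and $k\in[0,T]$ satisfy*
$$\mathbb P\{N_{A^*}>k+\epsilon\sqrt T\}>\mathbb P\{N_A>k\}+\epsilon.$$

*Proof.* (a) Apply Theorem 4.1(ii) with $B=B'$. Each convex $\varphi$ in question is a constant plus a nonnegative mixture of functions $(\cdot-t)_+$, so it suffices to prove optimality for these.

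Let $G$ be standard normal, and take any causal pair. Put $E=\{B_1>z\}$ if $\sigma_q\ge\sigma_p$, and $E=\{B'_1<-z\}$ otherwise. Every standard normal variable $G'$ satisfies $|\mathbb E[G';E]|\le\mathbb E[G;G>z]$. Hence
$$\mathbb E(\sigma_qB_1-\sigma_pB'_1-t)_+\ge\mathbb E[\sigma_qB_1-\sigma_pB'_1-t;\,E]\ge\mathbb E[\sigma_*G-t;\,G>z].$$
The supremum of the right side over $z$ is $\mathbb E(\sigma_*G-t)_+$.

For the variance bound, take a convergent subsequence along which $\operatorname{Var}Z_T$ is bounded. Its limit is centered and dominates a centered variable $\sigma_qB_1-\sigma_pB'_1$, so the two have the same law. Fatou's lemma and the triangle inequality in $L^2$ give the bound.

(b) The baseline has the same law of $N$ whether its cells use finite or infinite continuations, since its rejections given $X$ have the same law. Use (16) with $\Delta_k=0$. Here $f-w$ is a martingale difference, which gives the asymptotics with
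$$\sigma_0^2=\mathbb E\big(f(s,e)-w(s,Y)\big)^2/\ell,$$
where $s\sim\mu$ and $(Y,e)$ has the baseline coupling. Equality in either triangle inequality would make $w$ a multiple of $f$, and hence a function of $(s,e)$. But given that $e$ is a particular rise, $Y$ is a miss with probability $1-p(e\mid s)/q(e\mid s)\in(0,1)$.

(c) Suppose not. Then there are $T_j\to\infty$ and verifiers $A_j^*$ satisfying the reverse inequality with $\epsilon=1/j$, for all $A$ and $k$. Compare them with the verifiers given by $B'=B$ and $B'=-B$. Any subsequential limit $\zeta$ for $A_j^*$ satisfies
$$\zeta\le_{\rm st}\sigma_*G\quad\text{and}\quad\zeta\le_{\rm st}(\sigma_q+\sigma_p)G.$$
Comparing quantiles gives $\zeta\le_{\rm st}\min\{\sigma_*G,(\sigma_q+\sigma_p)G\}$, which has negative mean. This contradicts Theorem 4.1(i). ∎

Thus the increasing order has no least element even asymptotically, while the increasing convex order has one. When $\sigma_q>0$, neither SD nor BV attains it.

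### 5.2 The size of the gain near unit temperature

**Proposition 5.2 (Temperature-scaled drafts).** *Let $d=0$, let $q$ be positive and nonuniform, and let $p\propto q^\tau$. Assumption (F) holds outside a countable set of $\tau$. Let $\tau\to1$ outside that set, and put $D={\rm KL}(q\|p)$.*

*(a) In $\mathcal A_{\rm tok}$, $\sigma_0^2=\Theta(|\tau-1|)$ and $\sigma_*^2=O((\tau-1)^2)$.*

*(b) In $\mathcal A_{\rm look}$, $r\sim D$, $\sigma_0^2\sim3D$ and $\sigma_*^2\sim(3-2\sqrt2)D$.*

*Proof.* For each nonempty word,
$$\log\frac{q(u)}{p(u)}=(1-\tau)\log q(u)+|u|\log\sum_vq(v)^\tau$$
is strictly convex in $\tau$, so it has at most two zeros. This gives the claim about (F).

Put $\epsilon=|\tau-1|$. By Taylor expansion, the one-token log ratio is uniformly $O(\epsilon)$. Under $q$, it has mean $D=\Theta(\epsilon^2)$ and variance $v\sim2D$, and its positive part has mean $\Theta(\epsilon)$.

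(a) Let $a$ and $b$ be the masses of $\{q>p\}$ under $p$ and $q$. Then
$$r=b-a=\Theta(\epsilon),\quad\sigma_0^2=r(1-r),\quad\sigma_q^2=b(1-b),\quad\sigma_p^2=a(1-a).$$
Both $a$ and $b$ stay away from $0$ and $1$, so $\sigma_*=O(\epsilon)$.

(b) For a $q$-cell $e$, let $H=\log(q(e)/p(e))$. It is at least the positive part of the first token's log ratio, and at most the last token's log ratio. So $0<H=O(\epsilon)$ and $\mathbb EH=\Theta(\epsilon)$. Wald's identities give
$$\mathbb EH=D\ell,\qquad\mathbb E(H-D|e|)^2=v\ell.$$
Hence $\ell=\Theta(1/\epsilon)$ and $D^2\operatorname{Var}|e|=(\sqrt{v\ell}+O(\epsilon))^2\sim v\ell$.

Next, $\bar\alpha=\mathbb E(1-e^{-H})\sim D\ell$. So $r=\bar\alpha/\ell\sim D$ and $\sigma_p^2=r(1-\bar\alpha)\sim D$. Since $f=-r(|e|-\ell)$, we get $\sigma_q^2\sim v\sim2D$.

Under the baseline, $\mathbb E[w\mid e]=\bar\alpha-(1-e^{-H})=O(\epsilon)$. Thus $\mathbb E[fw]/\ell=O(r\epsilon)=o(D)$. It follows that $\sigma_0^2\sim3D$ and $\sigma_*^2\sim(\sqrt2-1)^2D$. ∎

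For accurate drafts of this kind, the variance of SD exceeds the token-level optimum by an unbounded factor. The variance of BV exceeds the lookahead optimum by a factor tending to $9+6\sqrt2$, whatever the target $q$.

## 6 Applications and design guidelines

The best verifier depends on the latency objective.

- **Use BV when square-root differences are immaterial.** By Theorem 3.2, no use of memory improves a quantile $k$ by more than order $\sqrt k$, at any fixed probability tolerance.
- **Align the two noises for convex penalties or loose deadlines.** The choice $B=B'$ spends lucky drafts on costly stretches of output. Under (F) with $\sigma_q>0$, it meets every deadline $rT+b\sqrt T$ with $b>0$ with higher limiting probability than the baseline.
- **Oppose them for tight deadlines.** For $b<0$, the choice $B=-B'$ beats the baseline, by Theorem 5.1(b).

These are statements about what exact verification permits. Our construction uses the full transition tables of $p$ and $q$, and we make no claim about its computational cost.

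## 7 Related Work

**Optimality of draft verification.** SD is due to [2, 3], and its token-level mean optimality to [4]. The stochastic-order question and the temperature family come from [1], the closest predecessor of this paper. BV is due to Sun et al. [5], who also consider a greedy variant that carries state between rounds and lies outside their optimality theorem. Thomas, Hidary and Pal [6] extend single-round optimality to rules with off-path information. Limits on expected progress with draft trees are studied in [17, 18]. Our results concern the law of the total count, and impose exactness only on the final output.

**Couplings and transport.** Maximal agreement for processes is due to Völlering [7]. Our rises are the ascending ladder excursions of the log-likelihood ratio [16]. Yu [8] proves a central limit theorem for the optimal excess-cost probability over all couplings of two product measures, with a Gaussian transport problem as the limit. Here the couplings must be realized online from drafts, which leads to causal transport [9, 10, 11]. The convex-order inequality in Theorem 5.1(a) is the classical extremality of the comonotone coupling [15].

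**Feedback.** Wagner, Shende and Altuğ [12] use feedback to control a variance and improve second-order coding rates. The conditional quantile transform that defines our report is the device behind posterior matching [13].

## 8 Conclusion

Against all exact single-draft verifiers, block verification is minimal in the increasing order up to two unavoidable losses. For generic finite-context models, the remaining optimization is a causal coupling problem for two Brownian motions. Its solution for convex costs has variance $(\sigma_q-\sigma_p)^2$ per token, below that of both standard rules whenever $\sigma_q>0$. We have not evaluated (7) in closed form for general nonconvex costs. Models with ties, and costs at the large-deviation scale such as fixed exponential moments, also remain open.
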